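# Signal Detection from One Training Block in Unknown Separable Space–Time Noise: Matrix Pencils and a Dimension-Free SNR Wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard condition number (SCN) of a whitened sample covariance matrix has a constant false-alarm rate (CFAR) in noise that is spatially colored but temporally white. This paper asks whether the same block of noise-only data can also remove an unknown temporal coloring. We consider $m\ge2$ sensors and $p\ge m$ snapshots in each of the training and sensing phases. The noise is complex Gaussian with a separable, otherwise arbitrary covariance, shared by the two phases up to an unknown power factor. The signal is rank-one Gaussian with the temporal covariance of the noise. Minimizing the SCN over temporal prefilters gives the constant 1 if $p>m$. If $p=m$, it gives an exactly CFAR statistic built from the complex eigenvalues of a matrix pencil. We derive its exact law under both hypotheses and show that its receiver operating characteristic (ROC) has the same initial slope as that of the SCN in temporally white noise. For $p=m\to\infty$, we find in closed form the best ROC among invariant detectors, and a statistic that attains it. Finally, over all detectors, the array SNR needed to guarantee prescribed error probabilities lies between two positive constants independent of $m$ and $p$. The two constants are not matched.

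**Index Terms:** Standard condition number, space–time whitening, matrix pencil, spherical ensemble, SNR wall.

## I. Introduction

Radar and spectrum-sensing receivers must set thresholds without knowing the noise. The *standard condition number* (SCN), the ratio of the extreme sample eigenvalues, removes an unknown noise power [2], [3]. Udupitiya *et al.* [1] combined it with whitening from a noise-only training block. Their detector is CFAR for every spatial covariance and for every jammer that rescales this covariance. They derived its finite-sample distribution, which is simplest when both data blocks are square.

Receiver filters and multipath also correlate noise in time. This is noted in [1], but the analysis there uses independent snapshots. It is natural to ask whether *one training block can whiten in time as well as in space*, and at what cost in SNR.

Detection *with independent snapshots* is well understood. The largest whitened eigenvalue is studied in [4], [5], and high-dimensional power envelopes in [6], [7]. Detection *with dependent snapshots* has been treated asymptotically when only one of the two dimensions is correlated [8]. When both are, the usual approach estimates a Kronecker covariance from several blocks [9]. That approach is unavailable here: for real square blocks, a unique maximum likelihood estimate requires three of them [10].

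We use instead the complex eigenvalues of the pencil formed by the two blocks. Under the null hypothesis they form the spherical ensemble [11], which has independent moduli [12], [13] and asymptotically Gaussian linear statistics [14]. Our non-null law starts from a formula of Kieburg and Kösters [15]. Non-Hermitian eigenvalues were also used for detection in [16], with two signal-bearing samples and independent noise entries.

We have not found the one-block space–time problem treated elsewhere. For the separable Gaussian model of Sec. II, the contributions are as follows:

(i) Detectors invariant to both colorings can be nontrivial only for square blocks, and they are then functions of the pencil eigenvalues (Sec. III).

(ii) For square blocks, we obtain exact false-alarm and detection probabilities of the resulting space–time SCN. We also find the factor by which temporal coloring inflates the false-alarm tail of the ordinary SCN (Theorems 1 and 2).

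(iii) For large square blocks, we determine the optimal invariant ROC. It is nontrivial at every fixed array SNR, whereas the ordinary SCN is asymptotically powerless at every SNR of order $o(m)$, even in temporally white noise (Theorem 3).

(iv) For fixed error targets and worst-case temporal covariance, no detector, with any number of snapshots, reduces the required SNR by more than a constant factor (Theorem 4).

## II. System Model and Signal Model

There are $m\ge2$ sensors and $p\ge m$ snapshots in each phase. The matrices $\mathbf G_1,\mathbf G_2\in\mathbb C^{m\times p}$ are independent, with i.i.d. $\mathcal{CN}(0,1)$ entries.

*1) Training Phase:* The noise-only block is
$$\mathbf X=\boldsymbol\Sigma^{1/2}\mathbf G_1\mathbf T^{1/2}.\tag{1}$$
The spatial covariance $\boldsymbol\Sigma$ and the temporal covariance $\mathbf T$ are arbitrary unknown positive definite matrices. Stationarity is not assumed.

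*2) Disturbed Sensing Phase:* The sensing block is
$$\mathbf Y=\sqrt\mu\,\boldsymbol\Sigma^{1/2}\mathbf G_2\mathbf T^{1/2}+\sqrt\rho\,\mathbf h\mathbf s^\dagger .\tag{2}$$
The mismatch factor $\mu>0$ and the channel $\mathbf h\neq\mathbf 0$ are unknown. We test $\mathcal H_0:\rho=0$ against $\mathcal H_1:\rho>0$.

Except in Theorem 3(iii), $\mathbf s\sim\mathcal{CN}_p(\mathbf 0,\mathbf T)$ is independent of the noise. This is the model of [1] observed through an unknown linear temporal filter, and $\mathbf T=\mathbf I$ recovers it. The effective array SNR, written $\gamma_e$ in [1], is
$$\gamma=\rho\,\mathbf h^\dagger\boldsymbol\Sigma^{-1}\mathbf h/\mu .$$
Keeping only the first $q$ columns of both blocks gives the same model, with the same $\gamma$ and with the leading $q\times q$ block of $\mathbf T$.

*3) Whitening and Invariance:* A detector is a measurable function $\varphi(\mathbf X,\mathbf Y)\in[0,1]$. Its means under $\mathcal H_0$ and $\mathcal H_1$ are $P_{\rm F}$ and $P_{\rm D}$. We call it *invariant* if
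$$\varphi(\mathbf A\mathbf X\mathbf B,\;c\,\mathbf A\mathbf Y\mathbf B)=\varphi(\mathbf X,\mathbf Y)\tag{3}$$
for all invertible $\mathbf A,\mathbf B$ and all $c>0$. An invariant detector is exactly CFAR in $(\boldsymbol\Sigma,\mathbf T,\mu)$, and its $P_{\rm D}$ depends only on $\gamma$.

The SCN $\kappa(\mathbf X,\mathbf Y)$ of [1] is the ratio of the extreme eigenvalues of $(\mathbf X\mathbf X^\dagger)^{-1}\mathbf Y\mathbf Y^\dagger$. It satisfies (3) for unitary $\mathbf B$, but not for general $\mathbf B$.

## III. The Space–Time SCN Detector

Since the correct temporal prefilter is unknown, we declare a signal only when no prefilter makes the SCN small. This leads to the invariant statistic
$$\kappa_\star=\inf_{\mathbf W\ \text{invertible}}\kappa(\mathbf X\mathbf W,\mathbf Y\mathbf W).\tag{4}$$
The next lemma rests on the classical Kronecker theory of pencils, which is used for estimation in [10]. We include a direct proof.

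**Lemma 1 (Only Square Blocks Carry Invariants).**

(i) If $p=m$, let $z_1,\dots,z_m$ be the roots of $\det(\mathbf Y-z\mathbf X)$. Almost surely, every invariant detector is a symmetric function of these roots, unchanged by a common positive scaling, and
$$\kappa_\star=\frac{\max_i|z_i|^2}{\min_i|z_i|^2}.\tag{5}$$

(ii) If $p>m$, then $\kappa_\star=1$ almost surely, and every invariant detector is almost surely constant.

*Proof.* (i) Almost surely $\mathbf X^{-1}\mathbf Y$ is invertible and diagonalizable. Hence (3) reduces the data to $(\mathbf I,\operatorname{diag}(z_i))$, with the roots in any order.

Put $\chi(\mathbf M)=\|\mathbf M\|^2\|\mathbf M^{-1}\|^2$, using the operator norm. Then $\kappa(\mathbf X\mathbf W,\mathbf Y\mathbf W)=\chi(\mathbf W^{-1}\mathbf X^{-1}\mathbf Y\mathbf W)$. This is at least the ratio in (5), because the norm dominates the spectral radius. Equality holds when $\mathbf W$ diagonalizes $\mathbf X^{-1}\mathbf Y$.

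(ii) Let $k=p-m$, $\mathbf E_0=[\mathbf I_m\ \mathbf 0]$ and $\mathbf E_1=[\mathbf 0\ \mathbf I_m]$. We first show that the tangent map
$$(\mathbf A,\mathbf B)\mapsto(\mathbf A\mathbf X+\mathbf X\mathbf B,\ \mathbf A\mathbf Y+\mathbf Y\mathbf B)$$
is onto at $(\mathbf X,\mathbf Y)=(\mathbf E_0,\mathbf E_1)$. A pair $(\mathbf P,\mathbf P')$ orthogonal to its range satisfies
$$\mathbf P\mathbf E_0^\dagger+\mathbf P'\mathbf E_1^\dagger=\mathbf 0,\qquad \mathbf E_0^\dagger\mathbf P+\mathbf E_1^\dagger\mathbf P'=\mathbf 0 .$$
Extend both matrices by zero rows. The second equation gives $P'_{i,j}=-P_{i+k,j}$, so $P_{i,j}=0$ unless $k<i\le m$. The first then gives $P_{i,j}=P_{i+k,j+k}$ for $1\le j\le m$.

If $i\le j$, repeatedly subtract $k$ from both indices until $j\le k$. If $i>j$, repeatedly add $k$ until $j>m$. Either way we reach a zero row, so $\mathbf P=\mathbf P'=\mathbf 0$.

The pairs at which the tangent map is onto therefore form the complement of a proper complex algebraic set. This complement is connected and has full measure. It is a union of open orbits, so it is the single orbit $\{(\mathbf A\mathbf E_0\mathbf B,\mathbf A\mathbf E_1\mathbf B)\}$. Finally, $\kappa(\mathbf E_0,\mathbf E_1)=1$. ∎

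**Remark 1 (Longer Records).** When $p>m$, a pencil detector applied to the first $m$ snapshots of each block is still exactly CFAR. Theorem 4 bounds the cost of discarding the other snapshots.

## IV. Detection Performance

Theorems 1–3 concern $p=m$. Let $u_1,\dots,u_m$ be independent with $u_i\sim\mathrm{Beta}(i,m+1-i)$. Independently, let $V_1<\dots<V_{m-1}$ be the order statistics of $m-1$ uniform variables on $(0,1)$, and put $V_0=0$, $V_m=1$. Define
$$F_i=\frac{1-u_i}{u_i},\qquad \tau_i=\log\frac{1+\gamma V_i}{1+\gamma V_{i-1}},\qquad \theta=\log(1+\gamma).\tag{6}$$
We write $\Delta$ for the Vandermonde determinant.

**Theorem 1.** Let $p=m$. For all $\boldsymbol\Sigma,\mathbf T,\mu$ and all $\gamma\ge0$,
$$\{|z_1|^2,\dots,|z_m|^2\}\overset{d}{=}\{\mu F_1e^{\tau_1},\dots,\mu F_me^{\tau_m}\}\tag{7}$$
as unordered sets. Given the moduli, the phases have density proportional to $|\Delta(z)|^2$, whatever the parameters. For $\gamma>0$, the joint density of the roots is proportional to
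$$|\Delta(z)|^2\int_{\substack{y_i\ge0\\ y_1+\dots+y_m=\theta}}\ \prod_{i=1}^m\Big(1+\frac{|z_i|^2}{\mu e^{y_i}}\Big)^{-(m+1)}dy_1\cdots dy_{m-1}.\tag{8}$$

*Proof.* See Appendix A.

The c.d.f. of $F_i$ is $H_i(y)=(1+y)^{-m}\sum_{k=0}^{i-1}\binom mk y^{m-k}$. Conditioning on the smallest term in (7) gives the error probabilities.

*Corollary 1.1:* For $t>1$,
$$\Pr(\kappa_\star\le t)=\mathbb E\sum_{j=1}^m\int_0^\infty\prod_{i\ne j}\big[H_i(tye^{\tau_j-\tau_i})-H_i(ye^{\tau_j-\tau_i})\big]\,dH_j(y).\tag{9}$$
Under $\mathcal H_0$ all $\tau_i$ vanish, so (9) is a single integral of a rational function. For $m=2$, partial fractions give
$$1-P_{\rm F}(t)=\frac{(t^2-1)(t^2+4t+1)-4t(t^2+t+1)\log t}{(t-1)^4}.$$

To compare $\kappa_\star$ with $\kappa$ at low false-alarm rates, put
$$c(\mathbf T)=\frac{\operatorname{tr}\mathbf T\,\operatorname{tr}\mathbf T^{-1}-1}{m^2-1},\qquad c_\gamma=1+\frac{\gamma^2}{(m+1)(1+\gamma)} .$$

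**Theorem 2.** Fix $p=m$, $\mathbf T$ and $\gamma\ge0$. As $t\to\infty$,
$$\Pr(\kappa>t)\sim m^2(m^2-1)\,c(\mathbf T)^2\,c_\gamma\,\frac{\log t}{t},\qquad 
\Pr(\kappa_\star>t)\sim m^2\,c_\gamma\,\frac{\log t}{t}.\tag{10}$$

*Proof.* See Appendix B.

**Remark 2 (Loss of CFAR and Initial ROC Slope).** By the Cauchy–Schwarz inequality, $c(\mathbf T)>1$ unless $\mathbf T$ is a multiple of $\mathbf I$. Every temporal coloring therefore inflates the false-alarm tail of the ordinary SCN, and the factor is unbounded in $\mathbf T$. For both detectors, however, $P_{\rm D}/P_{\rm F}\to c_\gamma$ as $P_{\rm F}\to0$. To first order at the origin of the ROC, immunity to $\mathbf T$ costs nothing.

A large array should use all the roots. Let $\hat\mu$ be the unique positive solution of
$$\sum_{i=1}^m\hat u_i=\frac m2,\qquad \hat u_i=\frac{\hat\mu}{\hat\mu+|z_i|^2}.$$
For a design SNR $\gamma>0$, define
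$$\Lambda_\gamma=m\int_0^1\log(1+\gamma x)\,dx-\sum_{i=1}^m\log(1+\gamma\hat u_i).\tag{11}$$
This statistic is invariant, so (7) determines its exact CFAR threshold. Let $\mathcal Q$ be the standard Gaussian tail function, and define $d(\gamma)>0$ by
$$d(\gamma)^2=\Big(1+\frac2\gamma\Big)\theta-2-6\Big(\frac12+\frac1\gamma-\frac{(1+\gamma)\theta}{\gamma^2}\Big)^2.\tag{12}$$
Then $d^2\sim\gamma^4/120$ as $\gamma\to0$, and $d^2=\log\gamma-7/2+o(1)$ as $\gamma\to\infty$.

**Theorem 3.** Let $p=m\to\infty$ and fix $\alpha\in(0,1)$. In (i)–(iii), fix $\gamma>0$ and let $\boldsymbol\Sigma,\mathbf T,\mu$ vary arbitrarily with $m$.

(i) Every sequence of invariant detectors with $P_{\rm F}\le\alpha$ satisfies
$$\limsup_{m\to\infty} P_{\rm D}\le\mathcal Q\big(\mathcal Q^{-1}(\alpha)-d(\gamma)\big).\tag{13}$$

(ii) The statistic $\Lambda_\gamma$ converges in law to $\mathcal N(0,d^2)$ under $\mathcal H_0$ and to $\mathcal N(d^2,d^2)$ under $\mathcal H_1$. Comparing it with its upper $\alpha$-quantile under $\mathcal H_0$ therefore attains (13).

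(iii) Both conclusions also hold for arbitrary deterministic waveforms $\mathbf s$ with $\omega/m\to\gamma$, where $\omega=\rho\,(\mathbf h^\dagger\boldsymbol\Sigma^{-1}\mathbf h)(\mathbf s^\dagger\mathbf T^{-1}\mathbf s)/\mu$.

(iv) With Gaussian $\mathbf s$ and $\mathbf T=\mathbf I$, the ordinary SCN detector with $P_{\rm F}=\alpha$ has $P_{\rm D}\to\alpha$ whenever $\gamma=o(m)$.

*Proof.* See Appendix C.

We now allow all detectors and all record lengths. Fix $0<\alpha<\beta<1$. Call $\gamma$ *achievable* if some detector has $P_{\rm F}\le\alpha$ for all $(\boldsymbol\Sigma,\mathbf T,\mu)$, and $P_{\rm D}\ge\beta$ for all parameters with effective SNR $\gamma$. Let $\gamma^*(m,p)$ be the infimum of the achievable values.

**Theorem 4.** In the model (1)–(2) with $\mathbf s\sim\mathcal{CN}_p(\mathbf 0,\mathbf T)$, there is a finite constant $C(\alpha,\beta)$ such that, for all $p\ge m\ge2$,
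$$\frac{\beta-\alpha}{\sqrt{2\alpha+2(\beta-\alpha)^2}}\ \le\ \gamma^*(m,p)\ \le\ C(\alpha,\beta).\tag{14}$$
The upper bound is obtained with pencil detectors that use only $m$ snapshots of each block.

*Proof.* See Appendix D.

**Remark 3 (SNR Wall).** If $\mathbf T$ were known, then for fixed $m$ the temporally whitened SCN would converge to $1+\gamma$ as $p\to\infty$. Every positive SNR would eventually be achievable. With $\mathbf T$ unknown, the lower bound in (14) tends to $1/\sqrt2$ as $\alpha\to0$. Below that array SNR, no numbers of sensors and snapshots make both worst-case errors vanish. This is analogous to the SNR walls of [17].

## V. Numerical Results

The values below are evaluations of the formulas above. No simulation is involved.

Take $m=p=4$ and $T_{jk}=r^{|j-k|}$. Then $\operatorname{tr}\mathbf T^{-1}=(4+2r^2)/(1-r^2)$. By (10), the false-alarm tail of the ordinary SCN is inflated by about $2.35$ for $r=0.5$, by $61$ for $r=0.9$, and by $6.4\times10^3$ for $r=0.99$. The false-alarm rates of $\kappa_\star$ and $\Lambda_\gamma$ do not change.

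The table gives the limits in Theorem 3 at $P_{\rm F}=0.1$. Here $m\to\infty$ with the array SNR fixed, so the average SNR per sensor, $\gamma/m$, tends to zero.

| Array SNR $\gamma$ | 10 dB | 20 dB | 30 dB | 40 dB |
|---|---|---|---|---|
| $d(\gamma)$ | 0.446 | 1.191 | 1.860 | 2.391 |
| $P_{\rm D}$ of $\Lambda_\gamma$, any $\mathbf T$ | 0.20 | 0.46 | 0.72 | 0.87 |
| $P_{\rm D}$ of the SCN, $\mathbf T=\mathbf I$ | 0.10 | 0.10 | 0.10 | 0.10 |

For $(\alpha,\beta)=(0.1,0.9)$, the lower bound in (14) is $-1.8$ dB, while $\Lambda_\gamma$ needs about $43.7$ dB for large $m$. Theorem 4 thus determines the order of the required SNR in $m$ and $p$, but leaves a wide gap in the constant.

## VI. Conclusion

In separable Gaussian noise, one training block suffices for exactly CFAR detection with unknown spatial covariance, temporal covariance and power mismatch. The invariant information lies in the complex eigenvalues of a square pencil. We obtained their law under a rank-one Gaussian signal and the optimal invariant ROC for large arrays. For fixed error targets, pencil detectors are within a constant SNR factor of the best worst-case detector at every array size and record length $p\ge m$.

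The value of that constant remains open. So does the stationary case, since our lower bound uses temporal covariances that need not be Toeplitz.

## Appendix A (Proof of Theorem 1)

Call a random matrix *bi-invariant* if its law is unchanged by left and right multiplication by fixed unitary matrices. We may take $\mu=1$.

Let $\boldsymbol\Psi=\mathbf I+\gamma\mathbf v\mathbf v^\dagger$ for a unit vector $\mathbf v$, and let $\mathbf U,\mathbf U'$ be independent Haar unitary matrices. By (1), (2) and the unitary invariance of $\mathbf G_1,\mathbf G_2$,
$$\mathbf X^{-1}\mathbf Y\overset d=\mathbf T^{-1/2}\mathbf M\mathbf T^{1/2},\qquad \mathbf M=\mathbf G_1^{-1}(\mathbf U\boldsymbol\Psi^{1/2}\mathbf U')\mathbf G_2 .\tag{15}$$
Thus the roots are distributed as the eigenvalues of $\mathbf M$, which has a bi-invariant density $f$. Put
$$g(a)=\int f\big(\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_m})+\mathbf N\big)\,d\mathbf N ,$$
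where $\mathbf N$ ranges over the strictly upper triangular matrices.

We use the following consequence of the Schur decomposition [15, Eqs. (2.7), (2.16)–(2.18)]. For any bi-invariant density, $g$ is symmetric, and the randomly ordered eigenvalues have density proportional to $|\Delta(z)|^2g(|z_1|^2,\dots,|z_m|^2)$. This proves the assertion about the phases. Integrating them out shows that the squared moduli have density proportional to
$$g(a)\sum_{\sigma\in S_m}\prod_i a_{\sigma(i)}^{m-i}.\tag{16}$$

The Jacobian of the QR decomposition is proportional to $\prod_iR_{ii}^{2(m-i)+1}$. Hence the squared diagonal $(R_{ii}^2)$ of the triangular factor of $\mathbf M$ has density proportional to $g(a)\prod_ia_i^{m-i}$. Its symmetrization is (16). So $\{|z_i|^2\}$ and $\{R_{ii}^2\}$ have the same law as unordered sets.

For a product of independent bi-invariant matrices, these diagonals multiply independently, as in [18]. Indeed, if $\mathbf M_2=\mathbf Q_2\mathbf R_2$, then $\mathbf M_1\mathbf M_2=(\mathbf M_1\mathbf Q_2)\mathbf R_2$, and $\mathbf M_1\mathbf Q_2$ is a copy of $\mathbf M_1$ independent of $\mathbf M_2$. The three factors in (15) contribute as follows.

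- For $\mathbf G_2$, the $R_{ii}^2$ are independent $\mathrm{Gamma}(m+1-i)$ variables.
- For $\mathbf G_1^{-1}$, they are reciprocals of independent $\mathrm{Gamma}(i)$ variables. This follows by orthogonalizing the rows of $\mathbf G_1$ from the bottom and inverting.
- For $\mathbf U\boldsymbol\Psi^{1/2}\mathbf U'$, we have $\mathbf R^\dagger\mathbf R=\mathbf I+\gamma\mathbf w\mathbf w^\dagger$ with $\mathbf w$ uniform on the unit sphere. Thus $\prod_{i\le k}R_{ii}^2=1+\gamma\sum_{i\le k}|w_i|^2$, and these partial sums have the law of $(V_k)$.

The first two factors give $F_i$ and the third gives $e^{\tau_i}$. This proves (7).

The density of $F_i$ is proportional to $a^{m-i}(1+a)^{-(m+1)}$. Comparing the two descriptions of $(R_{ii}^2)$ gives
$$g(a)\propto\mathbb E\prod_i e^{-(m+1-i)\tau_i}(1+a_ie^{-\tau_i})^{-(m+1)} .$$
Here $\prod_ie^{(m+1-i)\tau_i}=\prod_{k=1}^m(1+\gamma V_k)$. On the simplex in (8), $(\tau_1,\dots,\tau_{m-1})$ has density $(m-1)!\,\gamma^{1-m}\prod_{k<m}(1+\gamma V_k)$. The two products cancel up to a constant, which proves (8). ∎

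## Appendix B (Proof of Theorem 2)

For a matrix with singular values $\sigma_1\ge\dots\ge\sigma_m$, put $\epsilon=\max(\sigma_2/\sigma_1,\ \sigma_m/\sigma_{m-1})$. Say that a random matrix has *tail constant* $K$ if, for every $\delta>0$,
$$\Pr(\chi>t)\sim K\,\frac{\log t}t,\qquad \Pr(\chi>t,\ \epsilon>\delta)=o\Big(\frac{\log t}t\Big).$$

*Step 1: White noise.* Let $\mathbf M_0=\mathbf G_1^{-1}\mathbf G_2$. The variables $w_i=1/(1+\sigma_i^2)$ have the Jacobi density proportional to $\Delta(w)^2$ on $0<w_1<\dots<w_m<1$ [19], [1, App. A]. Rescale the interior points to the unit interval and integrate them out. Then $(x,y)=(w_1,1-w_m)$ has density
$$m^2(m^2-1)(1-x-y)^{m^2-2},\qquad x,y>0,\quad x+y<1.\tag{17}$$
The event $\chi>t$ is $xy<(1-x)(1-y)/t$. Outside a fixed square $[0,\eta]^2$, this region has area $O(1/t)$. Inside the square, its area divided by $(\log t)/t$ is asymptotically between $(1-\eta)^2$ and $1$. Letting $\eta\to0$ gives the first condition with $K=m^2(m^2-1)$.

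Suppose that $\chi>t>\delta^{-2}$ and $\sigma_2/\sigma_1>\delta$. Then $m\ge3$ and $w_2(1-w_m)<1/(\delta^2t)$. The joint density is bounded and $w_1<w_2$, so the probability is at most a constant times
$$\int_0^1 w_2\,\frac{1}{\delta^2t\,w_2}\,dw_2=O(1/t).$$
The symmetry $w\mapsto1-w$ handles $\sigma_m/\sigma_{m-1}$. Hence $\mathbf M_0$ has tail constant $m^2(m^2-1)$.

*Step 2: Fixed factors.* Let $\mathbf M'=\sum_i\sigma_i\mathbf l_i\mathbf r_i^\dagger$ be bi-invariant with tail constant $K$. Its two frames of singular vectors may be taken Haar, independent of each other and of the $\sigma_i$. Fix invertible $\mathbf A,\mathbf B$. On the event $\epsilon(\mathbf M')\le\delta$,
$$\chi(\mathbf A\mathbf M'\mathbf B)=\chi(\mathbf M')\,W\,(1+O(\delta)),$$
where
$$W=\|\mathbf A\mathbf l_1\|^2\,\|\mathbf l_m^\dagger\mathbf A^{-1}\|^2\,\|\mathbf r_1^\dagger\mathbf B\|^2\,\|\mathbf B^{-1}\mathbf r_m\|^2 .$$
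The variable $W$ is bounded above and away from zero, and is independent of the singular values. As in Breiman's lemma, conditioning on $W$ gives $\Pr(\chi(\mathbf M')W>t)\sim K\,\mathbb EW\,(\log t)/t$.

Multiplication by $\mathbf A$ and $\mathbf B$ changes $\chi$ and $\epsilon$ by bounded factors. So the event $\epsilon>\delta$ is negligible, and letting $\delta\to0$ shows that $\mathbf A\mathbf M'\mathbf B$ has tail constant $K\,\mathbb EW$. The Haar identity
$$\mathbb E\big[\mathbf l_1^\dagger\mathbf C\mathbf l_1\;\mathbf l_m^\dagger\mathbf D\mathbf l_m\big]=\frac{m\operatorname{tr}\mathbf C\operatorname{tr}\mathbf D-\operatorname{tr}\mathbf C\mathbf D}{m(m^2-1)}$$
gives $\mathbb EW=c(\mathbf A^\dagger\mathbf A)\,c(\mathbf B\mathbf B^\dagger)$.

*Step 3: The ordinary SCN.* A bi-invariant law is determined by the law of the singular values, so it is preserved by taking adjoints. Independent bi-invariant matrices therefore commute in law, and
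$$\mathbf M\overset d=\mathbf U\boldsymbol\Psi^{1/2}\mathbf M_0 .\tag{18}$$
Apply Step 2 to (18) and then to (15). Since $c(\boldsymbol\Psi)=c_\gamma$ and $c(\mathbf T^{-1})=c(\mathbf T)$, the first formula in (10) follows.

*Step 4: The space–time SCN.* By (7), $\kappa_\star\overset d=\max_{i\ne j}e^{\tau_i-\tau_j}F_i/F_j$, where $0\le\tau_i\le\theta$. For $i\neq j$, the pair $(x,y)=(u_i,1-u_j)$ has density $O(x^{i-1}y^{m-j})$, and $F_i/F_j=(1-x)(1-y)/(xy)$. Every pair other than $(i,j)=(1,m)$ thus contributes $O(1/t)$.

For $(1,m)$, the density at the origin is $m^2$. The area computation of Step 1 gives the tail $m^2\,\mathbb Ee^{\tau_1-\tau_m}(\log t)/t$. The spacings $V_1$ and $1-V_{m-1}$ have mean $1/m$ and product moment $1/(m(m+1))$. Hence
$$\mathbb Ee^{\tau_1-\tau_m}=\mathbb E\Big[(1+\gamma V_1)\Big(1-\frac{\gamma(1-V_{m-1})}{1+\gamma}\Big)\Big]=c_\gamma .\qquad∎$$

## Appendix C (Proof of Theorem 3)

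Take $\mu=1$. By Lemma 1 and Theorem 1, averaging over the phases replaces an invariant detector by a symmetric, scale-invariant function of $(F_ie^{\tau_i})$ with the same error probabilities.

Put $x_i=i/(m+1)$ and $\xi_i=u_i-x_i$. The $\xi_i$ are independent and centered, with variance $x_i(1-x_i)/(m+2)$. Each $u_i$ has the law of the $i$th order statistic of $m$ uniform variables, so Hoeffding's inequality gives
$$\Pr(|\xi_i|>s)\le2e^{-2ms^2}.\tag{19}$$
Let
$$\phi(x)=\frac{\gamma}{1+\gamma x},\qquad J=\int_0^1x(1-x)\phi^2\,dx,\qquad b=6\int_0^1x(1-x)\phi\,dx .$$
Direct integration gives $J=(1+2/\gamma)\theta-2$ and $b/6=1/2+1/\gamma-(1+\gamma)\theta/\gamma^2$. Therefore
$$d^2=\int_0^1x(1-x)(\phi-b)^2\,dx>0 .$$

*Step 1: Deterministic shifts.* The likelihood ratio of $F_ie^{y}$ with respect to $F_i$ is
$$\ell_i(y)=e^{iy}\big(1+u_i(e^y-1)\big)^{-(m+1)},$$
where $i$ in the exponent is the index. Uniformly in $i$ and $u_i$,
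$$\log\ell_i(y)=-(m+1)\big[\xi_iy+\tfrac12u_i(1-u_i)y^2+O(|y|^3)\big].\tag{20}$$
For $\mathbf y\in\mathbb R^m$ put $L_{\mathbf y}=\prod_i\ell_i(y_i)$, and write $\mathbb E_0$ for the null expectation.

Let $\delta_m=4\gamma(\log m)/m$. For $|y|\le\delta_m$, (19) and (20) give $\ell_i(y)=1-(m+1)y\xi_i+r_i$ with $\|r_i\|_{L^2}=O(m\delta_m^2)$. Since $\mathbb E_0\ell_i=1$,
$$\mathbb E_0\,\ell_i(y)\ell_i(y')=1+(m+1)^2yy'\operatorname{Var}\xi_i+O(m^{3/2}\delta_m^3).$$
Both $m^{5/2}\delta_m^3$ and $m^3\delta_m^4$ tend to zero. Multiplying over $i$, we obtain, uniformly for $\mathbf y,\mathbf y'\in[0,\delta_m]^m$,
$$\mathbb E_0L_{\mathbf y}L_{\mathbf y'}=e^{\langle\mathbf y,\mathbf y'\rangle+o(1)},\qquad \langle\mathbf y,\mathbf y'\rangle=(m+1)^2\sum_iy_iy_i'\operatorname{Var}\xi_i .\tag{21}$$

*Step 2: Averaging the random shift.* For later use, let the true SNR be any sequence $\gamma_m\to\gamma$. Put $\bar\tau_i=\phi(x_i)/(m+1)$.

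Write the spacings as $D_i=V_i-V_{i-1}=\eta_i/\sum_j\eta_j$, with i.i.d. standard exponential $\eta_i$. Since $\max_i|V_i-x_i|\to0$ in probability, the mean value theorem gives $\tau_i=\bar\tau_i\eta_i(1+o_P(1))$ uniformly in $i$. Let $\boldsymbol\tau'$ be an independent copy of $\boldsymbol\tau$. By the law of large numbers, each of
$$\langle\boldsymbol\tau,\boldsymbol\tau'\rangle,\qquad \langle\boldsymbol\tau,\bar{\boldsymbol\tau}\rangle,\qquad \langle\bar{\boldsymbol\tau},\bar{\boldsymbol\tau}\rangle$$
tends to $J$ in probability.

The event
$$\mathcal E=\Big\{\max_iD_i\le\frac{3\log m}m,\quad m\sum_iD_i^2\le3\Big\}$$
has probability tending to one. We have $\tau_i\le\gamma_mD_i$. So on $\mathcal E$, for large $m$, $\boldsymbol\tau\in[0,\delta_m]^m$ and $\langle\boldsymbol\tau,\boldsymbol\tau\rangle$ is bounded.

Let $\tilde L$ be the average of $L_{\boldsymbol\tau}$ over $\boldsymbol\tau$ conditioned on $\mathcal E$. By (21) and bounded convergence,
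$$\mathbb E_0(\tilde L-L_{\bar{\boldsymbol\tau}})^2\to e^J-2e^J+e^J=0 .$$
Conditioning on $\mathcal E$ changes the law by at most $\Pr(\mathcal E^c)$ in total variation. Hence the laws of $(F_ie^{\tau_i})$ and $(F_ie^{\bar\tau_i})$ are at total variation distance $o(1)$.

*Step 3: Proof of (i).* Put $\tau_i^\circ=(\phi(x_i)-b)/(m+1)$. The vectors $\bar{\boldsymbol\tau}$ and $\boldsymbol\tau^\circ$ differ by a constant, so a scale-invariant detector has the same rejection probability $q_m$ under both. By Step 2,
$$P_{\rm D}-q_m\to0\quad\text{for every sequence }\gamma_m\to\gamma.\tag{22}$$
Under $\mathcal H_0$, (19) and (20) give
$$\log L_{\boldsymbol\tau^\circ}=\Xi-\tfrac12d^2+o_P(1),\qquad \Xi=-\sum_i(\phi(x_i)-b)\xi_i .\tag{23}$$
Since $\sum_i\mathbb E\xi_i^4=O(1/m)$, Lyapunov's theorem gives $\Xi\Rightarrow\mathcal N(0,d^2)$.

By Le Cam's lemmas [20, Sec. 12.3], the shifted laws are contiguous to the null laws, and $\Xi\Rightarrow\mathcal N(d^2,d^2)$ under them. The Neyman–Pearson lemma now bounds $\limsup q_m$ by the right side of (13). Together with (22), this proves (i).

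*Step 4: Proof of (ii).* Work under $\mathcal H_0$ and put $u_i(\nu)=e^\nu/(e^\nu+F_i)$. Since $\sum_ix_i=m/2$,
$$\sum_iu_i(\nu)-\frac m2=\sum_i\xi_i+\nu\sum_iu_i(1-u_i)+O(m\nu^2).$$
The left side increases in $\nu$. Also $\sum_i\xi_i=O_P(1)$, and $m^{-1}\sum_iu_i(1-u_i)\to1/6$ in probability. Hence
$$m\log\hat\mu=-6\sum_i\xi_i+o_P(1).$$
A second Taylor expansion in $\nu$ then gives
$$\sum_i\log(1+\gamma\hat u_i)=\sum_i\log(1+\gamma u_i)-b\sum_i\xi_i+o_P(1).$$

The sum $\sum_i[\log(1+\gamma u_i)-\phi(x_i)\xi_i]$ has mean exactly $m\int_0^1\log(1+\gamma x)\,dx$, because the densities of the $u_i$ add up to $m$. Its variance is $O(\sum_i\mathbb E\xi_i^4)=O(1/m)$. Therefore $\Lambda_\gamma=\Xi+o_P(1)$. Contiguity and Steps 2 and 3 prove (ii).

*Step 5: Proof of (iii).* For deterministic $\mathbf s$, (3) reduces the data to $(\mathbf G_1,\ \mathbf G_2+r\,\mathbf e_1\mathbf e_1^\dagger)$ with $r=\sqrt\omega$. Let $\pi_m(r)$ be the rejection probability of a given invariant detector. It is 1-Lipschitz in $r$, by the total variation bound for a Gaussian shift.

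Let $r_m^2/m\to\gamma$. Every subsequence has a further subsequence along which $q_m\to q$ and $\pi_m(r_m+\cdot)$ converges locally uniformly to a bounded continuous function $\pi$.

Fix $y\in\mathbb R$ and put $\gamma_m=(r_m+y)^2/m$. A Gaussian signal of SNR $\gamma_m$ has $\omega=\gamma_m\Gamma_m$ with $\Gamma_m\sim\mathrm{Gamma}(m)$. Its detection probability is $\mathbb E\,\pi_m(\sqrt{\gamma_m\Gamma_m})$, and
$$\sqrt{\gamma_m\Gamma_m}-r_m\Rightarrow y+\tfrac12\sqrt\gamma\,N,\qquad N\sim\mathcal N(0,1).$$
By (22), $\mathbb E\,\pi(y+\tfrac12\sqrt\gamma N)=q$ for every $y$. Gaussian convolution is injective on bounded functions, so $\pi\equiv q$.

Thus $\pi_m(r_m)-q_m\to0$ for every sequence of invariant detectors. This transfers (i) and (ii) to deterministic waveforms.

*Step 6: Proof of (iv).* By (18), $\kappa\overset d=\chi(\boldsymbol\Psi^{1/2}\mathbf M_0)$. With $\sigma_i$ the singular values of $\mathbf M_0$,
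$$0\le\|\boldsymbol\Psi^{1/2}\mathbf M_0\|^2-\sigma_1^2\le\gamma\|\mathbf M_0^\dagger\mathbf v\|^2,\qquad 
0\le\sigma_m^{-2}-\|\mathbf M_0^{-1}\boldsymbol\Psi^{-1/2}\|^2\le\|\mathbf M_0^{-1}\mathbf v\|^2 .$$
Both $\mathbf M_0^\dagger$ and $\mathbf M_0^{-1}$ have the law of $\mathbf M_0$. So both squared vector norms have the law of $F_1$, which is $O_P(m)$.

By (17), $(m^2/\sigma_1^2,\ m^2\sigma_m^2)$ converges in law to a pair $(\eta_1,\eta_2)$ of independent standard exponentials. Whenever $\gamma=o(m)$, including $\gamma=0$, it follows that $\kappa/m^4\Rightarrow1/(\eta_1\eta_2)$. This limit law is continuous, so $P_{\rm D}-P_{\rm F}\to0$ uniformly in the threshold. ∎

## Appendix D (Proof of Theorem 4)

*Upper bound.* Keep the first $m$ snapshots of each block. Since $d(\gamma)\to\infty$, we can choose $\gamma_0$ for which the right side of (13) exceeds $\beta$. By Theorem 3(ii), $\gamma_0$ is achievable for all $m\ge m_0(\alpha,\beta)$.

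For each of the finitely many smaller $m$, use $\kappa_\star$. In the representation (7),
$$\kappa_\star\ge(1+\gamma V_1)\,V_{m-1}\,F_1/F_m ,$$
which tends to infinity almost surely as $\gamma\to\infty$. So some finite SNR is achievable for that $m$. Let $C(\alpha,\beta)$ be the largest of these values and $\gamma_0$.

*Lower bound.* Let $\gamma$ be achievable. We may assume $p\ge2m$, since extra snapshots can be ignored. We may also assume $2\gamma^2<1$, since the bound is otherwise trivial.

Restrict to $\boldsymbol\Sigma=\mathbf I$, $\mu=1$ and $\sqrt\rho\,\mathbf h=\sqrt\gamma\,\mathbf v$ with $\|\mathbf v\|=1$. Stack $\mathbf X$ above $\mathbf Y$ to form $\mathbf Z\in\mathbb C^{2m\times p}$.

We first apply the Hunt–Stein argument [20, Sec. 8.5]. The detectors that meet both error targets for all $\mathbf T$ and $\mathbf v$ form a nonempty, convex, weak\*-compact subset of $L^\infty$. For invertible upper triangular $\mathbf R$, the map $\varphi\mapsto\varphi(\,\cdot\,\mathbf R)$ is linear and weak\*-continuous. It preserves this set, because it only replaces $\mathbf T$ by $\mathbf R^\dagger\mathbf T\mathbf R$.

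The triangular group is solvable. Applying the Markov–Kakutani theorem along its derived series gives a common fixed point $\varphi$. For each $\mathbf R$, it satisfies $\varphi(\mathbf Z\mathbf R)=\varphi(\mathbf Z)$ for almost every $\mathbf Z$.

Put $q=2m-1$, and consider those $\mathbf R$ whose leading $q\times q$ block is the identity. By Fubini's theorem, for almost every $\mathbf Z$ we have $\varphi(\mathbf Z\mathbf R)=\varphi(\mathbf Z)$ for almost every such $\mathbf R$.

These $\mathbf R$ fix the first $q$ columns of $\mathbf Z$. If the first $2m$ columns are linearly independent, the remaining $p-q$ columns of $\mathbf Z\mathbf R$ depend linearly and surjectively on the free entries of $\mathbf R$. Hence $\varphi$ agrees almost everywhere with a function of the first $q$ columns.

Now take $\mathbf T=\mathbf I$. Let $L$ be the likelihood ratio of these $q$ columns, averaged over a uniform unit vector $\mathbf v$, and let $\mathbf v'$ be an independent copy of $\mathbf v$. With $(\cdot)_k$ the Pochhammer symbol, $\mathbb E|\mathbf v^\dagger\mathbf v'|^{2k}=k!/(m)_k$. A Gaussian integral gives
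$$\mathbb E_0L^2=\mathbb E\big(1-\gamma^2|\mathbf v^\dagger\mathbf v'|^2\big)^{-q}=\sum_{k\ge0}\frac{(2m-1)_k}{(m)_k}\gamma^{2k}\le\frac1{1-2\gamma^2}.$$
Since $\mathbb E_0\varphi^2\le\alpha$, the Cauchy–Schwarz inequality yields
$$(\beta-\alpha)^2\le\big(\mathbb E_0[\varphi(L-1)]\big)^2\le\alpha\,\frac{2\gamma^2}{1-2\gamma^2}.$$
Solving for $\gamma$ gives the lower bound in (14). ∎
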